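# Sharp Thresholds for Conditioning Diffuse Probabilistic Relations on Keys and Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a probabilistic relation on integrity constraints is intractable already for one functional dependency. We determine how much contention between the rows it takes to cause this. Our relations have independent rows and designated certain attributes, and they include the relations with independent cells. We assume that they are *diffuse*: a possible tuple conflicts with any one other row with at most a sufficiently small constant probability. The *load* is the largest expected number of rows that conflict with a possible tuple.

We assign to every set of functional dependencies a width $k\in\{0,1,2,\dots,\infty\}$. For $k\le 1$, sampling a consistent relation and approximating the probability of consistency take polynomial time at every load. For $k\ge2$, both take polynomial time below load $(1-1/k)^{k-1}$, read as $1/e$ for $k=\infty$, and neither does above it unless NP = RP. For keys with separate loads, we determine the whole tractable region up to its boundary. For two keys it is $\sqrt{\ell_1}+\sqrt{\ell_2}<1$. The algorithms apply in particular to independent cells. The lower bounds apply to independent cells when the schema has one uncertain attribute.

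## 1 Introduction

A system that imputes missing values or proposes repairs often returns a distribution for each doubtful cell, with little regard for the other rows. The integrity constraints then carry further information, and the natural way to use it is to condition on them. This calls for sampling a consistent relation and for computing the probability of consistency.

Gilad, Imber and Kimelfeld [10] studied this setting for *cell-independent relations* (CIRs) and functional dependencies (FDs). They classified single FDs, matching constraints and sets of unary FDs, and showed that the complexity depends on which attributes may be uncertain. Hardness is common. For the FD $?A\to B$, where the question mark indicates an uncertain attribute, it is NP-complete just to decide whether a consistent sample exists. They therefore asked for realistic properties of the input that permit efficient algorithms, and for extensions to correlated cells. They also noted that they knew of no positive results for constraints over block-independent databases.

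We study a property that is easy to compute from the input. Fix a possible tuple of one row and draw the other rows at random. The *load* is the largest expected number of rows that conflict with such a tuple. The input is *$\eta$-diffuse* if no single row contributes more than $\eta$ to this expectation. At constant load a random sample may have linearly many violations, so the probability of consistency may be exponentially small and rejection sampling fails.

**Example 1.** A relation over $\{\mathsf{exam},\mathsf{room},\mathsf{teacher},?\mathsf{slot}\}$ has one row per exam, and the FDs

$$\mathsf{exam}\to\mathsf{room}\ \mathsf{teacher}\ ?\mathsf{slot},\qquad \mathsf{room}\ ?\mathsf{slot}\to\mathsf{exam},\qquad \mathsf{teacher}\ ?\mathsf{slot}\to\mathsf{exam}.$$

The slot of each exam is uniform over its own list of $q$ candidates. Suppose that each candidate is also listed by at most $d_1$ other exams in the same room, and by at most $d_2$ other exams of the same teacher. Then the relation is $1/q$-diffuse and has load at most $(d_1+d_2)/q$. ◆

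**Results.** We allow the uncertain cells of a row to be correlated, and we classify all sets of FDs on diffuse inputs (Theorem 13). The classification is by a *width* that is computed from the FDs and the set of certain attributes.

| Width | Example | Threshold for the load |
|---|---|---|
| $0$ or $1$ | $A\leftrightarrow\ ?B$ | none |
| $2$ | Example 1 | $1/2$ |
| finite $k\ge2$ | $k$ incomparable keys, each with an uncertain attribute | $(1-1/k)^{k-1}$ |
| $\infty$ | $?A\to B$ | $1/e$ |

For every load below the threshold there is a constant $\eta>0$ such that $\eta$-diffuse inputs admit an efficient sampler and an FPRAS. The sampler repeatedly redraws one row. Above the threshold, even an approximation within an exponential factor is NP-hard, however small $\eta$ is.

For keys we prove more (Theorem 4). If each key has its own load $\ell_i$, the transition occurs at
$$\inf_{\lambda>0}\ \lambda^{-1}\prod_i(1+\ell_i\lambda)=1 .$$
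In Example 1, with $q$ large and the ratios $d_i/q$ fixed, it occurs at $\sqrt{d_1}+\sqrt{d_2}=\sqrt q$.

The algorithms apply to CIRs as a special case. With one uncertain attribute the two models coincide, so the thresholds are exact for CIRs. With several uncertain attributes our hard instances may have correlated cells, and the threshold for CIRs can be higher.

**Related work.** Koch and Olteanu [15] studied conditioning of probabilistic databases. Worst-case classifications by the set of FDs are known for optimal repairs [17] and for counting repairs [18], and Calautti et al. [5] studied approximate counting of repairs. Our statements follow the pattern of the computational threshold of the hard-core model, due to Weitz [22] and Sly [20].

A consistent sample is an independent transversal of a conflict graph. Existence was studied by Haxell [13] and, under the analogue of diffuseness, by Loh and Sudakov [19]. Buys, Kang and Ozeki [4] studied connectivity under single changes and asked about rapid mixing; see also [6]. Sampling versions of the local lemma, such as [21], cover general constraints but do not give the constants above. Our region for keys is also the throughput region of slotted ALOHA [1].

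Our mixing proof uses the Bochner method of Boudou et al. [3]. Positive definite interactions were exploited in this method in [16], and it was recently applied to the hard-core model and to colourings [7, 11, 12]. Lemma 6 is in the spirit of the local uniformity properties of Dyer and Frieze [8]. Our version is an operator inequality, and so it also accounts for atypical states. Condition (A) below uses the neighbourhood polynomial of Fernández and Procacci [9].

**Organization.** Sections 2–4 define the model and the problems. Section 5 treats keys, Section 6 treats general sets of FDs, and Section 7 concludes. Two lemmas are proved in the Appendix.

## 2 Preliminaries

**Relations.** A schema $R$ is a finite set of attributes. A relation assigns a tuple over $R$ to each of the rows $1,\dots,n$. Duplicates are allowed. The *agree set* of two tuples is the set of attributes on which they have the same value.

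**Constraints.** We write $F$ for a set of FDs or a set of keys. For FDs, $S^+$ is the closure of $S\subseteq R$, and $S$ is *closed* if $S^+=S$. A *key* is a nonempty set of attributes on which no two rows may agree. For keys, we call $S$ *closed* if it contains no key.

In both cases, an intersection of closed sets is closed. Tuples of two different rows *conflict* if their agree set is not closed. A relation satisfies $F$ exactly when it has no conflicting pair.

## 3 Row-Independent Relations

Fix a set $C\subseteq R$ of *certain* attributes. A *row-independent relation* (RIR) $U$ gives each row a finite distribution over tuples. The tuples in the support are the *possible tuples* of the row, and they must agree on $C$. A sample of $U$ draws the rows independently, and $\Pr_U(F)$ is the probability that it satisfies $F$.

Thus an RIR is a block-independent relation that keeps track of its certain attributes. A CIR is an RIR in which every row has a product distribution.

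**Definition 2.** For a possible tuple $a$ and a row $j$ other than that of $a$, let $m_j(a)$ be the probability that row $j$ conflicts with $a$. For the row of $a$, put $m_j(a)=0$. The *load* of $U$ is $\max_a\sum_j m_j(a)$. We say that $U$ is *$\eta$-diffuse* if $m_j(a)\le\eta$ for all $a$ and $j$.

For keys $K_1,\dots,K_k$, we say that $U$ has *profile* $\ell=(\ell_1,\dots,\ell_k)$ if, for every possible tuple $a$ and every $i$, the expected number of other rows that agree with $a$ on $K_i$ is at most $\ell_i$.

## 4 Consistency Problems

**Definition 3.** A class of RIRs is *easy* if $\Pr_U(F)$ has a fully polynomial randomized approximation scheme (FPRAS) and, when $\Pr_U(F)>0$, the distribution conditioned on $F$ can be sampled within total variation distance $\tau$ in time polynomial in the input and $1/\tau$.

The class is *hard* if both of the following hold:

1. For some $c>0$, it is NP-hard to approximate $\Pr_U(F)$ within a factor $2^{cn}$.
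2. No polynomial-time sampler achieves distance $1/2$, unless NP = RP.

### 4.1 Complexity Assumptions

The schema, $C$, $F$ and the bounds on the load and diffuseness are fixed. Distributions are listed explicitly, with rational probabilities. For a fixed schema, a CIR expands into an RIR of polynomial size.

### 4.2 Preliminary Observations

Loh and Sudakov [19] proved that for every $\varepsilon>0$ there is $\gamma>0$ with the following property. A partitioned graph with maximum degree at most $\Delta$, parts of size at least $(1+\varepsilon)\Delta$, and at most $\gamma\Delta$ neighbours of any vertex in any one part has an independent transversal.

Replace each possible tuple by a number of copies proportional to its probability. It follows that, for every $\delta<1$, all sufficiently diffuse RIRs of load at most $\delta$ have a consistent sample. The thresholds in the table are at most $1/2$, so they lie well inside the range where consistency is guaranteed.

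## 5 Keys

For $\ell\in(0,\infty)^k$, put
$$\rho(\ell)=\inf_{\lambda>0}\lambda^{-1}\prod_{i=1}^k(1+\ell_i\lambda),\qquad \theta_k=(1-1/k)^{k-1},\qquad\theta_\infty=1/e .$$
The function $\rho$ is monotone and homogeneous of degree one. Differentiation gives $\rho(\ell_1,\ell_2)=(\sqrt{\ell_1}+\sqrt{\ell_2})^2$ and $\rho(\delta/k,\dots,\delta/k)=\delta/\theta_k$.

**Theorem 4.** *Let $F$ consist of $k\ge2$ pairwise incomparable keys, each containing an uncertain attribute, and let $\ell\in(0,\infty)^k$.*

1. *If $\rho(\ell)<1$, then for some $\eta>0$ the $\eta$-diffuse RIRs with profile $\ell$ are easy.*
2. *If $\rho(\ell)>1$, then for every $\eta>0$ they are hard. If some uncertain attribute belongs to all the keys, this holds already for CIRs.*

### 5.1 Algorithms

We work with an abstract *conflict system*. It has disjoint finite *rows* $V_1,\dots,V_n$ of *options*, a positive probability distribution $p$ on each row, and a symmetric conflict relation $\sim$ between options of different rows. An RIR defines such a system in the evident way, and Definition 2 carries over. Write $N(a)$ for the set of options that conflict with $a$.

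A *partial choice* $X$ is a conflict-free set with at most one option per row. Its weight is $w(X)=\prod_{a\in X}p(a)$, and $X_j$ is its option in row $j$. Let $\Omega$ be the set of choices that meet every row, and let $Z=\sum_{X\in\Omega}w(X)$. For an RIR, $Z=\Pr_U(F)$.

A *clique* is a set of options that meets at least two rows and in which any two options of different rows conflict. Given $\lambda>1$ and $0<\varepsilon<1$, consider two conditions.

**(A)** Every option $a$ satisfies
$$\Xi_a:=\sum_{\text{partial choices }T\subseteq N(a)}\lambda^{|T|}w(T)\le(1-\varepsilon)\lambda .$$

**(B)** There are weights $t_Q\ge0$ on cliques such that every option $a$ satisfies $\sum_{Q\ni a}t_Q\le1$ and
$$\sum_{b\sim a}p(b)\,c(a,b)\le\frac{1-\varepsilon}{\lambda},\qquad\text{where } c(a,b)=1-\sum_{Q\ni a,b}t_Q .$$

Both conditions are preserved when rows are deleted. The singleton terms in (A) show that the load is at most $1-\varepsilon$.

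**Theorem 5.** *For all $\lambda$ and $\varepsilon$ there is $\eta>0$ such that the following holds for $\eta$-diffuse systems satisfying (A) and (B). We have $Z\ge(2\lambda)^{-n}$. The distribution $w/Z$ on $\Omega$ can be sampled within distance $\tau\le1/2$ by $O(n^2\log(n/\tau))$ redraws of single rows. Moreover, $Z$ has an FPRAS.*

In this subsection and in the Appendix, implicit constants depend only on $\lambda$ and $\varepsilon$, and $\eta$ is sufficiently small in terms of them.

For a partial choice $X$, let $A_j(X)$ be the set of options of row $j$ that conflict with nothing in $X$. Put
$$W_j(X)=\sum_{a\in A_j(X)}p(a),\qquad \sigma_j(X)=\max\{0,\,1-\lambda W_j(X)\}.$$
Thus $\sigma_j$ measures how far the available mass of row $j$ falls below $1/\lambda$.

Besides $\Omega$, we use the following spaces. For a row $i$ and a set $P\subseteq V_i$ with $|P|\le2$, let $\Omega^P$ consist of the choices on all rows other than $i$ that contain no neighbour of $P$. On $\Omega^P$, the quantities $W_j(X)$ and $\sigma_j(X)$ are still computed from $X$ alone.

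In any of these spaces, a *move* $X\to X'$ replaces one option by another option $b'$ of the same row and stays in the space. Its *rate* is $r(X,X')=p(b')$. Note that $w(X)r(X,X')$ is symmetric. Define
$$\langle f,g\rangle=\sum_Xw(X)f(X)g(X),\qquad Lf(X)=\sum_{X'}r(X,X')\big(f(X')-f(X)\big),$$
$$\mathcal E(f)=-\langle f,Lf\rangle=\tfrac12\sum_{X,X'}w(X)r(X,X')\big(f(X')-f(X)\big)^2 .$$

The first lemma says that a slowly varying function cannot concentrate on states where a row is short of options.

**Lemma 6.** *Assume (A). For every space $\Omega^P$, every row $o$ (possibly $o=i$) and every $g:\Omega^P\to\mathbb R$,*
$$\langle g,\sigma_og\rangle\le O(\sqrt\eta)\big(\|g\|^2+\mathcal E(g)\big).$$

**Lemma 7.** *Assume (A) and (B). Then $\|Lf\|^2\ge\frac{\varepsilon}{2\lambda}\mathcal E(f)$ for every $f:\Omega\to\mathbb R$. Hence every nonzero eigenvalue of $-L$ is at least $\varepsilon/(2\lambda)$.*

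The proofs are in Appendices A and B.

*Proof of Theorem 5.* Let $Z_{-B}$ be the value of $Z$ after deleting the rows in $B$. Lemma 6 with $P=\emptyset$, $o=i$ and $g=1$ gives
$$Z=\langle 1,W_i\rangle\ge\langle1,1-\sigma_i\rangle/\lambda\ge Z_{-\{i\}}/(2\lambda).$$
Applying this to subsystems gives $Z_{-B}\le(2\lambda)^{|B|}Z$. In particular, $Z\ge(2\lambda)^{-n}$.

To sample, add to every row a conflict-free *blank* option of probability $\zeta=\tau/(16\lambda n)$, and scale the other probabilities by $1-\zeta$. This preserves (A), (B) and diffuseness. Start with all rows blank. In each step pick a uniformly random row, redraw it, and keep the result if it creates no conflict.

The transition operator is $I+L/n$. It is irreducible, since every state can reach the blank one. Once the other rows are fixed, the part of $-L$ that moves row $j$ is $W_j$ times an orthogonal projection. So $I+L/n$ is positive semidefinite, and by Lemma 7 its spectral gap is at least $\varepsilon/(2\lambda n)$. The initial state has stationary probability at least $\zeta^n$. After $t$ steps, the distance to stationarity is therefore at most $\zeta^{-n/2}e^{-\varepsilon t/(2\lambda n)}$. This is at most $\tau/2$ for some $t=O(n^2\log(n/\tau))$.

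The states whose set of blank rows is $B$ have at most $(4\lambda\zeta)^{|B|}$ times the total weight of the states without blanks. So the stationary probability of having a blank is at most $e^{4\lambda\zeta n}-1\le\tau/2$. Conditioned on having none, the stationary distribution is $w/Z$.

Finally, $Z$ is a product of $n$ factors. The $j$th is the probability that a fresh draw of row $j$ does not conflict with a conditioned sample of rows $1,\dots,j-1$. Each factor is at least $1/(2\lambda)$, so polynomially many samples estimate it within relative error $\tau/(4n)$, with failure probability at most $1/(4n)$. This is an FPRAS. ∎

*Proof of Theorem 4, Part 1.* Put $x_i=\ell_i\lambda/(1+\ell_i\lambda)$. The infimum defining $\rho(\ell)$ is attained where $\sum_ix_i=1$. Take $\lambda$ slightly below this point, so that
$$\prod_i(1+\ell_i\lambda)<\lambda\qquad\text{and}\qquad\sum_ix_i<1 .$$

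For each key, a partial choice in $N(a)$ has at most one member that agrees with $a$ on that key. Hence $\Xi_a\le\prod_i(1+\ell_i\lambda)$.

The possible tuples with a given value of $K_i$ form a clique whenever they meet two rows. Give this clique the weight $x_i$. Then
$$\sum_{b\sim a}p(b)c(a,b)\le\sum_i\ell_i(1-x_i)=\frac1\lambda\sum_ix_i<\frac1\lambda .$$
So (A) and (B) hold for some $\varepsilon$ that depends only on $\ell$, and Theorem 5 applies. ∎

### 5.2 Hardness

We first build hard conflict systems in which every conflict has a *type* in $\{1,\dots,k\}$, where $k\ge2$. We then encode them as relations.

We use the following result of Berman and Karpinski [2]. For some $\gamma>0$, it is NP-hard to approximate within $\gamma m$ the minimum number $u^*$ of unsatisfied clauses of a 2-CNF formula with $m$ clauses and at most three occurrences per variable. After eliminating pure literals, each variable has one literal that occurs once and one that occurs at most twice.

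**The core.** Each variable $x$ has a row with the options $x$ and $\bar x$. Each clause has a row with one option for each of its literals. For each occurrence of a literal $y$ in a clause, let $c_y$ be the corresponding clause option. Add two *wire* rows $\{a,a'\}$ and $\{b,b'\}$, with the conflicts
$$\bar y\sim a,\qquad a'\sim b,\qquad b'\sim c_y$$
of types $i$, $3-i$ and $i$. Here $i=1$ for the first occurrence of $y$, and $i=2$ for the second. Call all these options *real*. Every row also receives *filler* options, which have no conflicts within the core. The core has $n_0\le7m$ rows.

The minimum number of fillers in a choice for the core is $u^*$. In one direction, an assignment gives a choice that uses fillers only in the unsatisfied clauses.

In the other direction, take a choice and read off an assignment. If a variable row uses a filler, make its more frequent literal true. An unsatisfied clause either uses a filler or selects some $c_y$. In the latter case, one of the two wire rows or the variable row uses a filler, since otherwise $b$, $a$ and $y$ would all be selected. Charge the clause to that filler. No filler is charged twice, since a false literal of a variable with a filler occurs only once.

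**Dampers.** Fix integers $q\ge4$ and $d_1,\dots,d_k\ge1$. A *damper of depth $0$* on an option $a$ is empty. A *damper of depth $t+1$* has, for each type $i$, a group of $d_i$ new rows with $q$ options each. One option of each new row is its *port*. The option $a$ and the $d_i$ ports of group $i$ conflict pairwise, with type $i$. Every other option of a new row carries a damper of depth $t$.

Let $\Lambda_t$ be the number of choices for the rows of a depth-$t$ damper when $a$ is not selected, divided by the number when $a$ is selected. Consider a new row of a damper of depth $t+1$, together with the dampers below it. Selecting the port has $\Lambda_t/(q-1)$ times as many extensions as selecting any of the other options, taken together. If $a$ is selected, no port can be used. Otherwise, at most one port of each type can be used. Therefore
$$\Lambda_0=1,\qquad \Lambda_{t+1}=\prod_{i}\Big(1+\frac{d_i\Lambda_t}{q-1}\Big)\ \ge\ \rho\Big(\frac{d_1}q,\dots,\frac{d_k}q\Big)\Lambda_t. \tag{1}$$

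Pad each core row to $q$ options with fillers, put a damper of depth $t$ on every filler, and make all rows uniform. Every option has at most $d_i$ conflicts of type $i$, and at most one conflict in any other row. In particular, the system is $1/q$-diffuse.

**Lemma 8.** *If $\rho(d_1/q,\dots,d_k/q)>1$, then these systems are hard for some constant $t$.*

*Proof.* By (1), we can fix $t$ so that $z=q/\Lambda_t$ satisfies $z^\gamma\le100^{-7}$. Then $z^{\gamma m}\le100^{-n_0}$ and $n=O(m)$.

Up to a known factor, $Z$ equals the sum $\Sigma$ of $\Lambda_t^{-u}$ over the choices for the core, where $u$ is the number of fillers used. Group these choices by recording, for each row, its real option or the word "filler". There are at most $3^{n_0}$ groups. A group with $u$ fillers contributes between $2^{-n_0}z^u$ and $z^u$. Hence
$$2^{-n_0}z^{u^*}\le\Sigma\le3^{n_0}z^{u^*}.$$
So an estimate of $Z$ within a factor $2^m\le2^{n_0}$ determines $u^*$ within $\gamma m$.

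Moreover, a conditioned sample has more than $u^*+\gamma m$ fillers in the core with probability at most $6^{n_0}z^{\gamma m}\le0.06$. A sampler with error $1/2$ thus finds, with constant probability, an assignment that falsifies at most $u^*+\gamma m$ clauses. This implies NP = RP. ∎

**Lemma 9.** *Let $C\subseteq\Gamma\subseteq R$. Let $K_1,\dots,K_k$ be non-closed sets such that all sets $K_i\cap\Gamma$, and all sets $K_i\cap K_{i'}$ with $i\ne i'$, are closed. Then each system above, with any number of fillers and any probabilities, can be encoded in polynomial time as an RIR that has the same conflicts and whose rows are constant on $\Gamma$. A conflict of type $i$ has agree set $K_i$.*

*Proof.* Besides the conflict graph on options, consider the *row graph*. It has an edge of type $i$ between two rows that contain a conflict of type $i$. In either graph, a set $I$ of types *connects* two vertices if some path between them uses only types in $I$.

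We claim that any two connected rows have a least connecting set. In the core, each component of a single type is a star around a variable or clause row, or the middle edge of a wire. A component of type 1 and a component of type 2 share at most one row, which proves the claim for the core. The remaining rows are obtained by repeatedly attaching a clique of new rows, with edges of one type, at a single old row. This preserves the claim.

Each component of the conflict graph consists of a central option and cliques of different types attached to it. Its options lie in different rows. Two of them either conflict with some type $i$, or are joined through the centre by two types $i\neq i'$. Their least connecting set is $\{i\}$ or $\{i,i'\}$, respectively. By the description of the row graph, their rows have the same least connecting set.

Let $S_0$ be the least closed set. It is contained in every $K_i\cap\Gamma$. Give the attributes of $S_0$ a constant value. For any other attribute $A$, keep only the edges whose type $i$ satisfies $A\in K_i$. The value of an option in $A$ is the component of its row if $A\in\Gamma$, and its own component otherwise. Options of the same row receive different tuples, because $\Gamma\neq R$.

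Consider two options of different rows. If the rows are not connected, the agree set is $S_0$. Otherwise, let $I$ be the least connecting set of the rows.

- If the options are not connected, the agree set is $\Gamma\cap\bigcap_{i\in I}K_i$, which is closed.
- If they are connected, the agree set is $\bigcap_{i\in I}K_i$. This is non-closed exactly when $|I|=1$, that is, when the options conflict. ∎

*Proof of Theorem 4, Part 2.* Take $d_i=\lfloor\ell_iq\rfloor$ with $q$ large. Then $1/q\le\eta$ and $\rho(d_1/q,\dots,d_k/q)>1$. Apply Lemma 8, and then Lemma 9 with $\Gamma=C$. If an uncertain attribute $A$ lies in all the keys, use $\Gamma=R\setminus\{A\}$ instead. Each row then has only one random cell, so the result is a CIR. ∎

## 6 General Sets of Functional Dependencies

### 6.1 Reduction to Resources

We show that FDs of finite width act on a diffuse input like a collection of keys. Which keys act on a row depends on the set $\Gamma$ of attributes on which the row is constant.

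**Definition 10.** Let $F$ be a set of FDs and let $C\subseteq\Gamma\subseteq R$. A *$\Gamma$-pattern* is a non-closed set $S$ such that $S\cap\Gamma$ is closed. An inclusion-minimal $\Gamma$-pattern is *$\Gamma$-critical*. A set $K$ is *anchored* if it is equivalent to a set of certain attributes, that is, if $K\subseteq(K^+\cap C)^+$.

The *width* of $F$ is $\infty$ if, for some $\Gamma$, some $\Gamma$-critical set is not anchored. Otherwise it is the largest number of $\Gamma$-critical sets, over all $\Gamma$.

A $\Gamma$-pattern is never contained in $\Gamma$. By minimality, two different $\Gamma$-critical sets have a closed intersection.

**Example 11.** In Example 1 the critical sets are $\{\mathsf{room},?\mathsf{slot}\}$ and $\{\mathsf{teacher},?\mathsf{slot}\}$. Both are equivalent to $\mathsf{exam}$, so the width is 2. A third attribute that is constrained like $\mathsf{room}$ raises the width to 3. If we drop $\mathsf{exam}\to\ ?\mathsf{slot}$, the critical sets are no longer anchored and the width is $\infty$. The thresholds in the three cases are $1/2$, $4/9$ and $1/e$. ◆

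**Lemma 12.** *Let $F$ have finite width $k$, and let $U$ be $1/3$-diffuse. In polynomial time, each possible tuple can be given at most $k$ resources so that tuples of different rows conflict exactly when they share a resource.*

*Proof.* Let $\Gamma_j\supseteq C$ be the set of attributes on which row $j$ is constant. Give a possible tuple $a$ of row $j$ the resource $(K,a[K])$ for each $\Gamma_j$-critical set $K$. Let $a$ and $b$ belong to rows $j\ne l$. Let $S$ be their agree set, and put $Y=(S\cap C)^+$.

Any two non-conflicting tuples from these rows agree on $Y$. By diffuseness, any two possible tuples of one row have a common non-conflicting partner in the other. So all possible tuples of both rows agree on $Y$, and $Y\subseteq S\cap\Gamma_j\cap\Gamma_l$.

Next, we claim:
$$\text{every anchored } K\subseteq S\cap\Gamma_j \text{ is contained in } Y. \tag{2}$$
Indeed, some tuple of row $j$ does not conflict with $b$. It agrees with $b$ on $K$, and hence on $K^+$. Thus $K^+\cap C\subseteq S$, and $K\subseteq(K^+\cap C)^+\subseteq Y$.

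Suppose that $a$ and $b$ share the resource of a set $K$. If $S$ were closed, we would have $K\subseteq(K^+\cap C)^+\subseteq Y\subseteq\Gamma_j$, which is impossible. So $a$ and $b$ conflict.

Conversely, suppose that they conflict, and put $\Gamma=C\cup Y$. Then $S\cap\Gamma=Y$, so $S$ is a $\Gamma$-pattern. It suffices to show that the $\Gamma$-patterns and the $\Gamma_j$-patterns inside $S$ coincide. By symmetry the same then holds for $\Gamma_l$, and a minimal such pattern gives a shared resource.

Let $T\subseteq S$, so that $T\cap\Gamma=T\cap Y$. If $T\cap\Gamma_j$ is closed, then so is its intersection $T\cap Y$ with $Y$. If $T\cap Y$ is closed but $T\cap\Gamma_j$ is not, then $T\cap\Gamma_j$ is a $\Gamma$-pattern. It contains a $\Gamma$-critical set, which is anchored. By (2), this set lies in $Y\subseteq\Gamma$, a contradiction. ∎

### 6.2 Classification

**Theorem 13.** *Let $F$ be any set of FDs, of width $k$, and let $\delta>0$.*

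1. *If $k\le1$, the $1/3$-diffuse RIRs are easy, with no bound on the load.*
2. *If $2\le k\le\infty$ and $\delta<\theta_k$, then for some $\eta>0$ the $\eta$-diffuse RIRs of load at most $\delta$ are easy.*
3. *If $2\le k\le\infty$ and $\delta>\theta_k$, then for every $\eta>0$ they are hard.*

*Parts 1 and 2 hold in particular for CIRs. Part 3 holds for CIRs when the schema has one uncertain attribute.*

*Proof of Part 1.* Apply Lemma 12, and give a private resource to each tuple that has none. A sample is consistent exactly when the rows select different resources. Form the matrix whose $(j,v)$ entry is the probability that row $j$ selects resource $v$. If it has fewer columns than rows, then $\Pr_U(F)=0$. Otherwise, pad it to a square matrix with $s$ rows of ones. Its permanent is $s!\Pr_U(F)$. The permanent of a nonnegative matrix has an FPRAS [14], and sampling follows by self-reducibility. ∎

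*Proof of Part 2.* Let $k$ be finite, and put $\lambda=(1-1/k)^{-k}$. By Lemma 12, $N(a)$ can be split into at most $k$ parts, each of which contains at most one member of any partial choice. The inequality of arithmetic and geometric means gives
$$\Xi_a\le(1+\lambda\delta/k)^k<(1+\lambda\theta_k/k)^k=\lambda .$$
For each resource that occurs in at least two rows, give the clique of its holders the weight $1/k$. The sum in (B) is then at most $(1-1/k)\delta<1/\lambda$.

For $k=\infty$, take $\lambda=e$ and no cliques. Then $\Xi_a\le e^{e\delta}<e$, and the sum in (B) is at most $\delta<1/e$. In both cases Theorem 5 applies. ∎

*Proof of Part 3.* For finite $k$, choose $\Gamma$ with $k$ critical sets. These satisfy the assumptions of Lemma 9. Apply Lemmas 8 and 9 with $d_i=\lfloor\delta q/k\rfloor$ and $q$ large.

For infinite width, use $d=\lfloor\delta q\rfloor$ types, with $d_1=\dots=d_d=1$. The load is at most $\delta$, and
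$$\rho(1/q,\dots,1/q)=d/(q\theta_d)\ \longrightarrow\ e\delta>1\qquad(q\to\infty).$$
So Lemma 8 applies for large $q$. The conflict graph is now a disjoint union of stars, and the row graph is bipartite. Label each option by its star $\alpha$ and by the side $\beta$ of its row. Options of different rows conflict exactly when they have the same $\alpha$ and different $\beta$.

Let $K$ be $\Gamma$-critical and not anchored, and put $Y=(K^+\cap C)^+$. The set $K\cap Y$ is a proper subset of $K$ whose intersection with $\Gamma$ is closed. By minimality, it is closed. Encode an option as follows.

| Attributes | $K\cap Y$ | $K\setminus Y$ | $Y\setminus K$ | $K^+\setminus(K\cup Y)$ | $R\setminus K^+$ |
|---|---|---|---|---|---|
| Value | a constant | $\alpha$ | $\beta$ | $(\alpha,\beta)$ | the row number |

The certain attributes of $K^+$ lie in $Y$, so this is an RIR. For two options of different rows, the agree set is $K\cap Y$, $K$, $Y$ or $K^+$, according as they share neither label, only $\alpha$, only $\beta$, or both. Of these sets only $K$ is non-closed, as required. ∎

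Below the threshold, the other two problems of [10] remain intractable.

**Proposition 14.** *Let $F$ have width at least 2, and let $\delta,\eta>0$. On $\eta$-diffuse RIRs of load at most $\delta$, it is NP-hard under Turing reductions to find a most probable consistent sample, and to compute $\Pr_U(F)$ exactly.*

*Proof.* Use the core without dampers, encoded as in Part 3. For the first problem, give real options probability $2/q$ and fillers probability $1/q$, with $q$ large. A most probable choice then has $u^*$ fillers.

For the second, give each row one filler of relative weight $1$, and give real options relative weight $s$. Up to a known factor, $\Pr_U(F)$ is a polynomial in $s$ of degree $n_0-u^*$. Interpolation at small values of $s$ recovers it. ∎

## 7 Conclusions

On diffuse row-independent relations, every set of FDs either permits efficient conditioning at all loads or has a sharp threshold, and the threshold is determined by its width. For keys, the whole tractable region has an explicit description.

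We have not settled the complexity exactly at the threshold. The diffuseness that our algorithms require depends on the distance to the threshold, and we do not know the thresholds without this assumption.

For CIRs with several uncertain attributes, our thresholds are in general only lower bounds. For example, two keys with no common uncertain attribute define independent events on a CIR, as in the decomposition theorem of [10]. The probability of consistency is then a product of two permanents, up to a known factor, and it is approximable at every load. If the two keys do share an uncertain attribute, Theorem 4 is exact for CIRs. It remains open how the tractable region depends on the overlaps among three or more keys.

## Appendix A. Proof of Lemma 6

All states are in $\Omega^P$. For a function $\phi$ on moves, put
$$\operatorname{div}\phi(X)=\sum_{X'}r(X,X')\phi(X,X').$$
A *flow* is an antisymmetric function on moves. We construct a flow for each option, combine these flows with weights that spread outward from row $o$, and sum by parts. Put $\kappa=\varepsilon/(16\lambda)$ and $n^*=\lceil2/\kappa\rceil$. Note that a move changes each $W_j$ by at most $\eta$.

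**Step 1: a flow for one option.** Fix an option $a$, and write
$$T(X)=X\cap N(a),\qquad \nu(X)=|T(X)|,$$
$$\Pi(X)=\prod_{l:\,X_l\sim a}(1-\sigma_l(X)),\qquad s(X)=\sum_{l:\,X_l\sim a}\sigma_l(X).$$
A row $l$ with $X_l\sim a$ moves out of $N(a)$ at total rate at least $W_l-3\eta$. Indeed, only the neighbours of $a$ and of $P$ have to be removed from $A_l(X)$.

For a partial choice $T\subseteq N(a)$, let $\xi(T)$ be the sum of $\lambda^{|T'|}w(T')$ over the sets $T'\subseteq N(a)$ that lie in rows after all rows of $T$ and for which $T\cup T'$ is a partial choice of size at most $n^*$. Then $\xi(T)\le\Xi_a\le\lambda$, and $\xi(T)=0$ if $|T|>n^*$. For $|T|\le n^*$,
$$\xi(T)=1+\sum_b\lambda p(b)\,\xi(T\cup\{b\}),$$
where $b$ ranges over the options of $N(a)$ in later rows that extend $T$ to a partial choice.

Call a move $X\to X'$ of row $l$ an *entry* if it goes from outside $N(a)$ into $N(a)$ and $l$ comes after all rows of $T(X)$. For an entry, define
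$$\psi(X,X')=-\psi(X',X)=\xi(T(X'))\,\Pi(X)\,\min\{\lambda,1/W_l\}.$$
Here $W_l>0$ has the same value at $X$ and $X'$. On all other moves put $\psi=0$.

Suppose that $\nu(X)\le n^*$, and write $T=T(X)$. By the recursion for $\xi$, entries contribute at most $\Pi(X)(\xi(T)-1)$ to $\operatorname{div}\psi(X)$.

If $\nu(X)\ge1$, the reversed entries are the moves of the last row $l$ of $T$ out of $N(a)$. Their total rate, multiplied by $\min\{\lambda,1/W_l\}$, lies between $1-\sigma_l-3\lambda\eta$ and $1$. Such a move changes each of the other factors of $\Pi$ by at most $\lambda\eta$. So these moves contribute at most $-\xi(T)\Pi(X)+O(\eta)$.

If $\nu(X)>n^*$, the divergence is zero. Using (A) and $\Pi\ge1-s$, we obtain in all cases
$$\begin{aligned}\operatorname{div}\psi&\le(1-\varepsilon)\lambda\mathbf 1_{\nu=0}-\Pi\,\mathbf 1_{\nu\le n^*}+O(\eta)\\&\le(1-\varepsilon)\lambda\mathbf 1_{\nu=0}-1+s+\nu/n^*+O(\eta).\end{aligned}$$

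Moves into $N(a)$ have total rate at most $1$, and $W_l\ge(1-\sigma_l)/\lambda$. Hence the flow $\nabla\nu(X,X')=\nu(X')-\nu(X)$ satisfies
$$\operatorname{div}\nabla\nu\le1-(\nu-s)/\lambda+3\eta\nu .$$
Put $\phi_a=(1+\varepsilon/2)\psi+(\varepsilon/4)\nabla\nu$. For small $\eta$,
$$\operatorname{div}\phi_a\le\lambda\mathbf 1_{\nu=0}-1-\kappa-2\kappa\nu+(1+\varepsilon)s. \tag{3}$$
The flow $\phi_a$ is $O(1)$, and it vanishes unless the old or the new option of the move conflicts with $a$.

**Step 2: combining the flows.** Put $\phi_j=\sum_{a\in V_j}p(a)\phi_a$. Let $M=M(X)$ be the $n\times n$ matrix with entries $M_{jl}=(1+\varepsilon)m_j(X_l)$, where column $i$ is zero. Its entries are at most $2\eta$. Its column sums are at most $1-\varepsilon^2$, since the load is at most $1-\varepsilon$. Averaging (3) over row $j$ gives
$$\operatorname{div}\phi_j\le\lambda W_j-1-\kappa-\kappa(M\mathbf 1)_j+(M\sigma)_j. \tag{4}$$

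Let $u_j$ be $1$ if $\lambda W_j\le1$, be $0$ if $\lambda W_j\ge1+\kappa$, and be linear in between. Then $u_j(\lambda W_j-1-\kappa)\le-\sigma_j$. Put $D=\operatorname{diag}(u)$, and define the nonnegative row vectors
$$\omega=e_o^{\top}(I-DM)^{-1},\qquad v=\omega D.$$
They depend on $X$ and satisfy $\omega=e_o^\top+vM$. In particular, $vM\mathbf 1=\|\omega\|_1-1$.

Let $J(X,X')=\sum_jv_j(X)\phi_j(X,X')$. Multiplying (4) by $v_j$ and summing gives
$$\operatorname{div}J\le-\omega\sigma+vM\sigma-\kappa\,vM\mathbf 1=-\sigma_o-\kappa(\|\omega\|_1-1). \tag{5}$$

**Step 3: $J$ is almost a flow.** Consider a move from $X$ to $X'$ that replaces $b$ by $b'$. Primes denote values at $X'$, and $J'=J(X',X)$. Put $d_j=m_j(b)+m_j(b')$. Then
$$\|d\|_\infty\le2\eta,\qquad\|d\|_1\le2,\qquad|\phi_j|=O(d_j),\qquad|W_j'-W_j|\le d_j.$$
If $Q$ is a nonnegative matrix with entries at most $2\eta$ and column sums at most $1-\varepsilon^2$, then
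$$\|(I-Q)^{-1}d\|_\infty\le\|d\|_\infty+2\eta\|(I-Q)^{-1}d\|_1=O(\eta). \tag{6}$$

Define
$$h(X,X')=\sum_j\big(v_jd_j+\omega_j|W_j'-W_j|\big).$$
We have $|J|=O(h)$. By (6) with $Q=DM$, we also have $h\le2\omega d=O(\eta)$. Moreover,
$$\sum_{X'}r(X,X')h(X,X')\le4\|\omega\|_1. \tag{7}$$
To verify (7), note that each row moves at total rate at most $1$, and that $\sum_{b'}p(b')m_j(b')\le1$ by the load bound. So the terms $v_jd_j$ contribute at most $vM\mathbf 1+\|v\|_1\le2\|\omega\|_1$. For the other terms, $W_j$ decreases by at most $m_j(b')$. It increases only through options whose sole neighbour in $X$ is $b$, and these sets of options are disjoint for different $b\in X$. Hence $\sum_{X'}r(X,X')|W'_j-W_j|\le2$.

The equations $v=(e_o^\top+vM)D$ and $v'=(e_o^\top+v'M')D'$ give
$$(v'-v)(I-M'D')=\omega(D'-D)+v(M'-M)D'.$$
The right side has $\ell_1$-norm $O(h)$, because $u_j$ is a Lipschitz function of $W_j$ and only one column of $M$ changes. By (6) with $Q=M'D'$,
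$$|J+J'|=\Big|\sum_j(v_j-v_j')\phi_j\Big|=O(\eta h).$$
The same estimates hold for the reversed move. So, with $\bar h=\min\{h(X,X'),h(X',X)\}$,
$$|J|=O(\bar h),\qquad|J+J'|=O(\eta\bar h),\qquad\bar h=O(\eta). \tag{8}$$

**Step 4: summation by parts.** Multiply (5) by $w(X)g(X)^2$, sum over $X$, and use the symmetry of $w(X)r(X,X')$. This gives
$$\langle g,\sigma_og\rangle+\kappa\langle g,(\|\omega\|_1-1)g\rangle\le-\tfrac12\sum_{X,X'}w(X)r(X,X')\big[(g^2-g'^2)J+g'^2(J+J')\big].$$
By (8), the absolute value of the bracket is at most
$$O(\sqrt\eta)\big[(g-g')^2+\bar h\,(g^2+g'^2)\big].$$
By (7), the right side is therefore at most $O(\sqrt\eta)\big(\mathcal E(g)+\langle g,\|\omega\|_1g\rangle\big)$. Write $\|\omega\|_1=1+(\|\omega\|_1-1)$. For small $\eta$, the part involving $\|\omega\|_1-1$ is absorbed by the second term on the left. This proves the lemma. ∎

## Appendix B. Proof of Lemma 7

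For $X\in\Omega$ and $a\in A_j(X)$, let $\nabla_af(X)$ be the change in $f$ when $X_j$ is replaced by $a$. Put $L_jf(X)=\sum_{a\in A_j(X)}p(a)\nabla_af(X)$, so that $L=\sum_jL_j$. We write $Y+a$ for $Y\cup\{a\}$.

For $x,a\in V_j$, define $g_{xa}(Y)=f(Y+a)-f(Y+x)$ on $\Omega^{\{x,a\}}$. Abbreviate $\frac12\sum_j\sum_{x,a\in V_j}p(x)p(a)$ by $\sum^*$. Then
$$\mathcal E:=\mathcal E(f)=\sum\nolimits^*\|g_{xa}\|^2,\qquad\text{and we put}\qquad H:=\sum\nolimits^*\mathcal E(g_{xa}).$$

We have
$$\|Lf\|^2=\sum_Xw(X)\sum_{a,b}p(a)p(b)\nabla_af(X)\nabla_bf(X),$$
where $a$ and $b$ range over the options available at $X$. We split this sum into four parts.

- $T_1$ covers the pairs in the same row.
- $T_2$ covers the non-conflicting pairs in different rows.
- $T_3$ covers the conflicting pairs, with weight $\sum_{Q\ni a,b}t_Q$.
- $T_4$ covers the conflicting pairs, with the remaining weight $c(a,b)\in[0,1]$.

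**The same row.** Fix a choice $Y$ on the rows other than $j$. Expanding the squares gives
$$\sum_{x\in A_j(Y)}p(x)\big(L_jf(Y+x)\big)^2=\frac{W_j(Y)}2\sum_{x,a\in A_j(Y)}p(x)p(a)g_{xa}(Y)^2. \tag{9}$$
Since $W_j\ge(1-\sigma_j)/\lambda$, Lemma 6 yields
$$T_1=\sum\nolimits^*\langle g_{xa},W_jg_{xa}\rangle\ge\mathcal E/\lambda-O(\sqrt\eta)(\mathcal E+H).$$

**Non-conflicting pairs.** Here the two changes span a square of four states in $\Omega$, and $w(X)p(a)p(b)$ is the same at all four corners. The four products of differences add up to the square of the mixed second difference of $f$. Averaging over the corners gives $T_2=H$.

**Cliques.** For a fixed $X$ and a clique $Q$, let $y_j$ be the sum of $p(a)\nabla_af(X)$ over $a\in Q\cap A_j(X)$. The clique contributes
$$t_Q\Big(\Big(\sum_jy_j\Big)^2-\sum_jy_j^2\Big)\ge-t_Q\sum_jy_j^2 .$$
As $Q$ meets at least two rows, it has mass at most $\eta$ in each. The Cauchy–Schwarz inequality and $\sum_{Q\ni a}t_Q\le1$ give $T_3\ge-2\eta\,\mathcal E$.

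**The remaining weight.** Fix rows $j\ne l$ and a choice $Y$ on the other rows, with $A_j(Y)$ and $A_l(Y)$ nonempty. Give $A_j(Y)\times A_l(Y)$ the measure $p(x)p(y)$, and denote its inner product and norm by $(\cdot,\cdot)$ and $|\cdot|$. Let $E_j$ and $E_l$ be the commuting orthogonal projections that average over $x$ and over $y$, respectively. For $a\in A_j(Y)$, put
$$G_a(x,y)=\begin{cases}g_{xa}(Y+y)&\text{if }y\notin N(x)\cup N(a),\\0&\text{otherwise.}\end{cases}$$
Define $G_b$ symmetrically for $b\in A_l(Y)$. Then
$$T_4=\sum_{j\ne l}\sum_Yw(Y)\sum_{\substack{a\in A_j(Y),\ b\in A_l(Y)\\a\sim b}}p(a)p(b)\,c(a,b)\,(G_a,G_b).$$

The identity $I=E_jE_l+(I-E_l)+(I-E_j)E_l$ bounds the absolute value of $(G_a,G_b)$ by $\frac12(\Phi_a+\Phi_b)$, where
$$\Phi_a=|E_jG_a|^2+\eta^{1/4}|G_a|^2+\eta^{-1/4}|(I-E_l)G_a|^2$$
and $\Phi_b$ is symmetric. Let $c_l(a)=\sum_{b\in N(a)\cap V_l}p(b)c(a,b)$. Then $c_l(a)\le\eta$, and $\sum_lc_l(a)\le(1-\varepsilon)/\lambda$ by (B). By symmetry,
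$$|T_4|\le\sum_{j\ne l}\sum_Yw(Y)\sum_{a\in A_j(Y)}p(a)\,c_l(a)\,\Phi_a. \tag{10}$$
We bound the contributions of the three squared norms in $\Phi_a$.

First, since $W_j(Y)\ge W_j(Y+y)$,
$$|E_jG_a|^2=\sum_{y\in A_l(Y)\setminus N(a)}p(y)\frac{(L_jf(Y+a+y))^2}{W_j(Y)}\le\sum_{y\in A_l(Y)\setminus N(a)}p(y)\frac{(L_jf(Y+a+y))^2}{W_j(Y+y)}.$$
By (9), its contribution to (10) is at most $(1-\varepsilon)\mathcal E/\lambda$.

Second, for fixed $j$, $l$ and $a$, we have $\sum_Yw(Y)|G_a|^2=\sum_xp(x)\|g_{xa}\|^2$. So $|G_a|^2$ contributes at most $2\mathcal E$, before multiplication by $\eta^{1/4}$.

Third, if $W_l(Y)<1/(2\lambda)$, then $|(I-E_l)G_a|^2\le|G_a|^2\le2\sigma_l(Y)|G_a|^2$. Otherwise we use
$$|(I-E_l)G_a|^2=\frac1{2W_l(Y)}\sum_{x,y,y'}p(x)p(y)p(y')\big(G_a(x,y)-G_a(x,y')\big)^2 .$$
The pairs $y,y'$ that both avoid $N(x)\cup N(a)$ correspond to the moves of row $l$ in $\Omega^{\{x,a\}}$. The excluded options have mass at most $2\eta$, so the other pairs contribute at most $4\lambda\eta|G_a|^2$.

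Let $\mathcal E_l$ be the part of the form $\mathcal E(\cdot)$ that comes from moves of row $l$. Since $\sigma_l(Y)=\sigma_l(Y+y)$, the two cases together show that $|(I-E_l)G_a|^2$ contributes at most
$$2\sum\nolimits^*\sum_{l}c_l(a)\Big(2\lambda\,\mathcal E_l(g_{xa})+4\lambda\eta\|g_{xa}\|^2+2\langle g_{xa},\sigma_lg_{xa}\rangle\Big),$$
before multiplication by $\eta^{-1/4}$. This is $O(\sqrt\eta)(\mathcal E+H)$. For the first term we use $c_l(a)\le\eta$. For the other two we use $\sum_lc_l(a)\le1$ and Lemma 6.

Altogether, $|T_4|\le(1-\varepsilon)\mathcal E/\lambda+O(\eta^{1/4})(\mathcal E+H)$. Adding the four parts gives
$$\|Lf\|^2\ge\Big(\frac\varepsilon\lambda-O(\eta^{1/4})\Big)\mathcal E+\big(1-O(\eta^{1/4})\big)H\ge\frac{\varepsilon}{2\lambda}\,\mathcal E$$
for small $\eta$. Applying this inequality to an eigenfunction gives the bound on the nonzero eigenvalues. ∎
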